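\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\nx}{\mathord{\rhd}}

\title{Metric temporal logic with interacting granularities:\\ a dichotomy for acyclic conversion laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metric interval temporal logic over the nonnegative rationals or reals, with arbitrary valuations and several units of time. Each unit is an unknown order isomorphism of the time line onto a final segment, with unbounded orbits. Operators for different units nest freely. The units are tied by laws of the form ``$a$ units of one kind never last longer than $b$ units of another''. We classify all consistent finite systems of laws whose graph is a forest. Once the units that are integer multiples of others have been eliminated, there are two cases. If no conversion ratio is fixed exactly, satisfiability is \textsc{Pspace}-complete (for a fixed system and unary constants). Otherwise it is $\Sigma^1_1$-hard.
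\end{abstract}

\section{Introduction}

A real-time specification often uses several units of time, and the conversion between them is often inexact. A month has between 28 and 31 days. A thousand seconds on one processor may be anything between 999 and 1001 seconds on another. A logic of time granularity should allow such units in one formula, and should draw the consequences of what is known about their conversion.

Baratella and Masini \cite{bm} work with a notion of metric that suits this purpose. Their time flows have no addition. They have an order and an increasing function $g$, read as ``one unit later'', and $\Box_{[m,n]}$ quantifies over the interval from $g^m(x)$ to $g^n(x)$. To model granularity they attach an internal flow to each point of an external one. They observe that the resulting logic cannot express any interaction between its two dimensions, and they ask how far expressive power can be increased before the good properties of the components are lost. For the general problem of combining temporal logics, see \cite{fg}.

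In this paper we take up that question for decidability and complexity. We combine the dimensions in a different way from \cite{bm}, by putting all the unit functions $g_i$ on \emph{one} time line. Each $g_i$ is required to map the line onto a final segment, as it does in the canonical structure of \cite{bm}. The operators of all the units may be nested without restriction, and the units are related by \emph{conversion laws}
\[
g_i^a(x)\le g_j^b(x)\qquad\text{for all }x .
\]
A finite system of laws determines a graph on the units. We assume that this graph is a forest. This covers any two units, any hierarchy in which each unit is compared with its parent, and any family of local clocks that are each compared with a reference clock.

For every consistent system of this kind we settle the decision problem. First eliminate each unit that the laws declare to be an integer multiple of another. If the remaining laws leave a nondegenerate interval of ratios on every edge, however narrow, then satisfiability is \textsc{Pspace}-complete for unary constants and \textsc{Expspace}-complete for binary ones. These are the complexities of the logic with a single unit. If some remaining ratio is fixed exactly, then satisfiability is $\Sigma^1_1$-hard, already for formulas built from the box operators of \cite{bm}. Both statements hold over $\Q^+$ and over $\R^+$, with no assumption of finite variability. For instance, the logic of idealized days, weeks, months and years given by
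\[
w=d^{7},\qquad y=m^{12},\qquad d^{28}\le m\le d^{31},\qquad d^{365}\le m^{12}\le d^{366}
\]
is decidable. If we add the Gregorian law $m^{4800}=d^{146097}$, its valid formulas are no longer recursively enumerable. Alur, Feder and Henzinger \cite{afh} obtained decidability by relaxing punctuality in the operators. Our result is a counterpart of theirs for the conversion between units.

The closest earlier results concern time scales that are either unrelated or rigidly related. When local times evolve independently, timed automata have a regular existential language \cite{abgmn}, and there is a decidable event-clock logic \cite{ols}. This corresponds to the empty system of laws. At the other extreme, Rabinovich \cite{rab} proved undecidability for two fixed translations with an irrational ratio. The decidable layered logics of \cite{mon,fm} refine each point of a discrete layer into a fixed number of points. Initialized rectangular automata \cite{hkpv} do allow bounded drift, but each variable drifts on its own, so that two variables cannot be made to read the same drifting clock. Bounds on the length of several consecutive granules are used for constraint propagation in \cite{bwj}. We know of no earlier decision procedure for a dense-time metric logic whose time scales are tied by inexact laws of this kind.

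The difficulty is that a law constrains every instant, and its consequences travel arbitrarily far. If $g^2(x)\le x+3$ everywhere, then each value of $g$ fixed in the past yields an inequality at all later times. Our main tool is a locality lemma: under an inexact conversion, a function that obeys the laws along short orbit segments through the points of interest can be \emph{repaired} so that it obeys them everywhere. The passage from formulas to finitely many timers follows an idea of Hirshfeld and Rabinovich \cite{hr}.

\medskip

Section~\ref{sec:syn} defines the logic and the systems of laws. Section~\ref{sec:local} proves the locality lemma. In Section~\ref{sec:charts} we deduce that the realizable timing patterns of bounded width form a regular language, which also gives a result on timed automata with drifting clocks. Section~\ref{sec:dec} contains the decision procedure. In Section~\ref{sec:und} we treat exact conversions and obtain the classification (Theorem~\ref{main}).

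\section{Syntax and semantics}\label{sec:syn}

Throughout, $\T$ is $\Q$ or $\R$, and $\T^+$ is its nonnegative part. ``Increasing'' means strictly increasing. We fix a nonempty finite set $V$ of \emph{grains}.

\subsection{Syntax}

Formulas are built from propositional letters by the Boolean connectives, a binary operator $\U$, and unary operators $\Box^i_I$. Here $i\in V$, and $I$ is an open, closed or half-open interval with endpoints $m<n$, where $m\in\omega$ and $n\in\omega\cup\{\infty\}$. We write $\Diamond^i_I$ for $\neg\Box^i_I\neg$. As in \cite[Section 4]{bm}, formulas carry no labels.

\subsection{Semantics}

A \emph{step on $\T^+$} is an increasing bijection $g$ from $\T^+$ onto $\{x\in\T:x\ge g(0)\}\subseteq\T^+$ such that $\{g^n(0):n\in\omega\}$ is unbounded. It follows that $g(x)>x$ for all $x$. A \emph{flow} is a family $(g_i)_{i\in V}$ of steps. A \emph{model} is a flow together with an arbitrary subset of $\T^+$ for each letter. We let
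\begin{itemize}
\item[--] $x\models\alpha\U\beta$ if some $y>x$ satisfies $\beta$ and all points of $]x,y[$ satisfy $\alpha$;
\item[--] $x\models\Box^i_{[m,n]}\alpha$ if $y\models\alpha$ whenever $g_i^m(x)\le y\le g_i^n(x)$,
\end{itemize}
and similarly for the other intervals.

As an auxiliary notion, a \emph{step on $\R$} is an increasing bijection $g$ of $\R$ with $g(x)>x$ for all $x$. Its orbits are unbounded in both directions. A \emph{clock} for a step $g$ is an increasing bijection $h$ of its domain such that $h(g(x))=h(x)+1$. Every step has a clock: map $[0,g(0)[$ onto $[0,1[$ and extend. Hence any \emph{one} step of a flow can be taken to be $x\mapsto x+1$, after conjugating the whole flow. Each step on $\Q^+$ extends continuously to a step on $\R^+$.

\subsection{Conversion laws}\label{sec:laws}

A \emph{law} is an inequality $g_i^a\le g_j^b$, with $i\ne j$ and $a,b\ge1$, to be read pointwise. A \emph{system} $E$ is a finite set of laws, and an \emph{$E$-flow} is a flow that obeys them. A formula is \emph{$E$-satisfiable over $\T^+$} if it holds at $0$ in a model based on an $E$-flow on $\T^+$. The \emph{graph} of $E$ is the simple undirected graph on $V$ that joins $i$ and $j$ when some law mentions both.

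Fix an edge $\{i,j\}$, and consider the ratios $r_i/r_j>0$ for which the translations by $r_i$ and $r_j$ obey its laws. A law $g_i^a\le g_j^b$ imposes the upper bound $b/a$, and a law $g_j^c\le g_i^d$ imposes the lower bound $c/d$. In any flow these two laws give
\begin{equation}\label{sandwich}
g_i^{ac}\le g_j^{bc}\le g_i^{bd}.
\end{equation}
So there is no $E$-flow if the set of ratios is empty. We call $E$ \emph{consistent} if there is an $E$-flow. We call the edge \emph{exact} if there is just one ratio, and \emph{relaxed} if there are more. On a relaxed edge some ratio satisfies all the bounds strictly. On an exact edge, a law is \emph{critical} if its bound equals the ratio.

\begin{lemma}\label{exact}
The critical laws of an exact edge $\{i,j\}$ are together equivalent to one equation $g_i^a=g_j^b$.
\end{lemma}

\begin{proof}
There are critical laws in both directions. For two such laws $ac=bd$, so equality holds in (\ref{sandwich}). If $u\le v$ are increasing and $u(x)<v(x)$, then $u^n(x)<v^n(x)$ for all $n\ge1$. Hence every critical law holds with equality. The exponent pairs of these equations are proportional. Since steps are injective, $g_i^a=g_j^b$ and $g_i^{a'}=g_j^{b'}$ with $a>a'$ give $g_i^{a-a'}=g_j^{b-b'}$. Euclid's algorithm yields one equation of which all the others are powers.
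\end{proof}

Let $E$ be consistent, with a forest as its graph. If the equation of an exact edge has the form $g_j=g_i^a$, we may \emph{contract} the edge. We delete $j$ and the laws of that edge, replace $g_j$ by $g_i^a$ in the other laws, and replace $\Box^j_I$ by $\Box^i_{aI}$ in formulas. The graph remains a forest, and the two satisfiability problems reduce to each other in linear time. By repeating this we reach a \emph{reduced form} of $E$, in which the equation of every exact edge has $a,b\ge2$.

\section{The locality lemma}\label{sec:local}

In this section we consider two steps $f,g$ on $\R$ and the laws of a relaxed edge between them. We take $f(x)=x+1$. A pair of integers $(m,n)$ will stand for the condition
\[
g^n(x)\le x+m .
\]
Thus $g^a\le f^b$ is the pair $(b,a)$, and $f^c\le g^d$ is the pair $(-c,-d)$. Let $\Lambda$ be the set of pairs obtained from the laws. As the edge is relaxed, there is $\theta>0$ with $\theta m>n$ for all $(m,n)\in\Lambda$. Let $\Lambda^*$ be the set of finite sums of elements of $\Lambda$, including $(0,0)$. A step that obeys $\Lambda$ everywhere also obeys $\Lambda^*$.

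We enlarge $\Lambda$ within $\Lambda^*$ as follows. If $(m,n),(m',n')\in\Lambda$ with $n>0>n'$ and $n+n'\ne0$, we add their sum, unless $\Lambda$ already contains some $(m'',n+n')$ with $m''\le m+m'$. This terminates, because the second components stay bounded, and for a given second component $k$ the added first components decrease and exceed $k/\theta$. After this enlargement:
\begin{itemize}
\item[$(*)$] for each $(m,n)\in\Lambda^*$ there is $m'\le m$ such that $(m',n)$ is a sum of elements of $\Lambda$ whose second components all have the same sign.
\end{itemize}
Indeed, two summands of opposite signs can be replaced by one. If their second components cancel, both can be dropped, since their first components then have a positive sum.

We fix an integer $C\ge1$ and a real $\delta\in\,]0,1]$ with $|n|\le C$ and $\theta m-n\ge\delta$ on $\Lambda$. We also fix an integer $L\ge C+C^2/\delta$, and let $H=L+C$.

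We begin with an interpolation lemma. Its proof adapts McShane's formula for extending Lipschitz functions \cite{mcs}.

\begin{lemma}\label{interp}
Let $(x_s,y_s)_{s\in S}$ be a nonempty finite family in $\R^2$. Suppose that, for all $s,s'\in S$ and $(m,n)\in\Lambda^*$,
\begin{equation}\label{pair}
x_s+m\le x_{s'}\Rightarrow y_s+n\le y_{s'},\qquad x_s+m<x_{s'}\Rightarrow y_s+n<y_{s'}.
\end{equation}
Then some step on $\R$ obeys $\Lambda$ everywhere and has a clock $h$ with $h(x_s)=y_s$ for all $s\in S$.
\end{lemma}

\begin{proof}
For $0<\varepsilon\le\min(\theta,1/\theta)$ let $\lambda(u)=\min(\varepsilon u,u/\varepsilon)$ and
\[
h(x)=\sup\{\,y_s+n+\lambda(x-x_s-m): s\in S,\ (m,n)\in\Lambda^*\}.
\]
As $\lambda(u)\le\theta u$, each term is at most $y_s+\theta(x-x_s)-(\theta m-n)$. Only finitely many elements of $\Lambda^*$ have $\theta m-n$ below a given bound. So on each bounded interval $h$ is the maximum of finitely many terms. It is continuous and piecewise linear with slopes at least $\varepsilon$, hence an increasing bijection of $\R$. Since $\Lambda^*$ is closed under sums, $h(x)+n\le h(x+m)$ for $(m,n)\in\Lambda$. Thus the step $x\mapsto h^{-1}(h(x)+1)$ obeys $\Lambda$.

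Clearly $h(x_{s'})\ge y_{s'}$. By the bound above, the terms that can exceed $y_{s'}$ at $x_{s'}$ lie in a finite set that does not depend on $\varepsilon$. For such a term let $u=x_{s'}-x_s-m$. If $u=0$, the term is at most $y_{s'}$ by (\ref{pair}). If $u>0$, then $y_s+n<y_{s'}$ and $\lambda(u)\to0$ as $\varepsilon\to0$. If $u<0$, then $\lambda(u)\to-\infty$. So $h(x_{s'})=y_{s'}$ for small $\varepsilon$.
\end{proof}

Condition (\ref{pair}) relates points that are arbitrarily far apart. The next lemma replaces it by a condition of bounded range.

\begin{lemma}[Locality]\label{local}
Let $A\ge1$ be an integer and $B=A+H+2C$. Let $g$ be a step on $\R$ with an orbit $t_k=g^k(t_0)$, $k\in\Z$. Let $S$ be a finite set with $\{t_0,\dots,t_N\}\subseteq S\subseteq[t_0,t_N]$, and let $W=\{g^k(s):s\in S,\ |k|\le B\}$. Suppose that
\begin{equation}\label{hyp}
g^n(w)\le w+m\qquad\text{for all }w\in W\text{ and }(m,n)\in\Lambda .
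\end{equation}
Then there is a step $g'$ on $\R$ that obeys $\Lambda$ everywhere and such that, for all $s,s'\in S$ and $|n|\le A$, the numbers $g'^n(s)-s'$ and $g^n(s)-s'$ have the same sign (negative, zero or positive).
\end{lemma}

\begin{proof}
We call the points $t_k$ \emph{ticks}, and we call $[t_\kappa,t_{\kappa+1}[$ \emph{cell $\kappa$}. The cell is \emph{long} if $\theta(t_{\kappa+L}-t_{\kappa-L})>2L$, and \emph{short} otherwise. The plan is to make $g$ nearly as small as possible on the long cells, and nearly as large as possible on the short ones. We will see that an endangered upper bound on an iterate of $g$ passes only through long cells, and an endangered lower bound only through short ones, except near its two ends.

\medskip\noindent\emph{1. A modified step.}
Let $Z=\{g^k(s):s\in S,\ |k|\le B-C\}$. Choose $\eta>0$ so small that the closed $\eta$-neighbourhoods of the points of $W$ are pairwise disjoint and contain no tick except possibly their centres, and that the same holds for $g(W)$. By linear interpolation there is an increasing bijection $g_1$ of $\R$ with
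\[
g_1(t_k)=t_{k+1}\quad(k\in\Z),\qquad g_1(w+u)=g(w)+u\quad(w\in W,\ |u|\le\eta).
\]
The set $Z$ contains every tick between its least and its greatest element. So, if $z<z'$ are consecutive in $Z$, then $[z,z'[$ lies in one cell. Let $\rho$ be an increasing bijection of $\R$ that is the identity on $Z$ and outside $[\min Z,\max Z]$, and that on each such $[z,z']$ satisfies
\[
\begin{array}{ll}
\rho(x)\le x\ \text{ and }\ \rho(z'-\eta)=z+\eta&\text{if the cell is long},\\[2pt]
\rho(x)\ge x\ \text{ and }\ \rho(z+\eta)=z'-\eta&\text{if the cell is short}.
\end{array}
\]
Let $\hat g=g_1\circ\rho$. It agrees with $g$ on $Z$ and on the ticks. Hence it is a step, it maps each cell onto the next one, and
\begin{equation}\label{agree}
\hat g^k(s)=g^k(s)\qquad(s\in S,\ |k|\le A+H+C).
\end{equation}

\smallskip\noindent\emph{Claim A. Let $(m,n)\in\Lambda$, let $x$ be in cell $\kappa$, and let $\kappa,\kappa+n\in[0,N]$. Suppose that the cells from $\kappa$ to $\kappa+n$ are all long if $n>0$, and all short if $n<0$. Then $\hat g^n(x)\le x+m$.}

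\smallskip
Let $n>0$. There are $z\in Z$ and $|u|\le\eta$ with $\rho(x)\le z+u\le x$. Namely, if $x$ is within $\eta$ of $Z$ we take $z+u=x$, and otherwise we take the last $z$ below $x$ and $u=\eta$. As $\rho$ lies below the identity on long cells,
\[
\hat g^n(x)\le g_1^n(\rho(x))\le g_1^n(z+u)=g^n(z)+u\le z+m+u\le x+m .
\]
Let $n=-d<0$ and $y=\hat g^n(x)$. In the same way there are $z\in Z$ and $|u|\le\eta$ with $y\le z+u\le\rho(y)$. By (\ref{hyp}) at $g^d(z)$,
\[
x=\hat g^d(y)\ge g_1^d(z+u)=g^d(z)+u\ge z-m+u\ge y-m .
\]
This proves Claim A.

\medskip\noindent\emph{2. Endangered inequalities.}
Let $s,s'\in S$ and $(m,n)\in\Lambda^*$ with $s+m\le s'$. We will prove that
\begin{equation}\label{goal}
\hat g^n(s)\le s',\quad\text{with strict inequality if }s+m<s'.
\end{equation}
By $(*)$ we may assume that $(m,n)$ is a sum of $r$ elements of $\Lambda$ whose second components have the same sign. The case $r=0$ is trivial. Let $(m_j,n_j)$, $0\le j\le r$, be the partial sums. Let $s$ be in cell $k$, and put $k_j=k+n_j$ and $x_j=t_k+m_j$. The sequence $(k_j)$ is monotone, with jumps of size at most $C$.

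If $t_{k_r+1}\le s'$, then (\ref{goal}) holds because $\hat g^n(s)$ is in cell $k_r$. So we may assume that
\[
t_k+m\le s'<t_{k_r+1}.
\]
Then every $k_j$ lies in $[0,N]$. Indeed $k_r\ge0$, since $s'\ge t_0$. If $j$ were the first index with $k_j>N$, all the summands would have positive entries, and (\ref{hyp}) at the ticks would give $t_{k_j}\le t_k+m_j\le s'\le t_N$, which is absurd.

Now (\ref{hyp}) at the ticks gives $t_{k_j}\le t_k+m_j$ and $t_k+m<t_{k_r+1}\le t_{k_j+1}+(m-m_j)$. Therefore
\begin{equation}\label{track}
t_{k_j}\le x_j<t_{k_j+1}\qquad(0\le j\le r).
\end{equation}
Moreover, for $j<l$, the choice of $\delta$ gives
\begin{equation}\label{gain}
\theta(x_l-x_j)\ge(k_l-k_j)+\delta(l-j)\ge(k_l-k_j)+\tfrac{\delta}{C}\,|k_l-k_j|.
\end{equation}

\smallskip\noindent\emph{Claim B. Let $\kappa$ lie between $k_0$ and $k_r$, at distance at least $H$ from both. Then cell $\kappa$ is long if $n>0$, and short if $n<0$.}

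\smallskip
If $n>0$, choose $j<l$ with $\kappa-L\le k_j<\kappa-L+C$ and $\kappa+L-C\le k_l<\kappa+L$. By (\ref{track}), (\ref{gain}) and the choice of $L$,
\[
\theta(t_{\kappa+L}-t_{\kappa-L})>\theta(x_l-x_j)\ge(2L-2C)(1+\delta/C)\ge2L .
\]
If $n<0$, choose $j<l$ with $\kappa+L\le k_j<\kappa+L+C$ and $\kappa-L-C\le k_l<\kappa-L$. Then
\[
\theta(t_{\kappa+L}-t_{\kappa-L})<\theta(x_j-x_l)\le(2L+2C)(1-\delta/C)\le2L .
\]
This proves Claim B.

\medskip\noindent\emph{3. Proof of (\ref{goal}).}
Let $s_j=\hat g^{n_j}(s)$, a point of cell $k_j$. Let $p$ be the first index with $|k_r-k_p|<H+C$. For $j<p$ we have
\[
s_{j+1}\le s_j+(m_{j+1}-m_j).
\]
If $|n_j|<H$, this follows from (\ref{hyp}) and (\ref{agree}). Otherwise all the cells from $k_j$ to $k_{j+1}$ are at distance at least $H$ from $k_0$ and from $k_r$, and it follows from Claims A and B. Hence $s_p\le s+m_p$.

For the remaining summands we use the orbit of $s'$. Let $w=\hat g^{n_p-n}(s')$, which equals $g^{n_p-n}(s')$ by (\ref{agree}). Applying (\ref{hyp}) along this orbit gives $s'\le w+(m-m_p)$. Thus
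\[
s_p\le s+m_p\le s'-(m-m_p)\le w ,
\]
and the middle inequality is strict if $s+m<s'$. Applying $\hat g^{n-n_p}$ gives (\ref{goal}).

\medskip\noindent\emph{4. The repair.}
Let $\hat h$ be a clock for $\hat g$. By (\ref{goal}), the points $(s,\hat h(s))_{s\in S}$ satisfy (\ref{pair}). Lemma~\ref{interp} gives a step $g'$ that obeys $\Lambda$ and has a clock equal to $\hat h$ on $S$. For $s,s'\in S$, both $g'^n(s)-s'$ and $\hat g^n(s)-s'$ have the sign of $\hat h(s)+n-\hat h(s')$. We conclude by (\ref{agree}).
\end{proof}

\section{Charts and automata}\label{sec:charts}

In this section and the next, the graph of $E$ is a forest and all its edges are relaxed.

\subsection{Finite charts}

A \emph{chart} consists of a finite or infinite sequence of \emph{events} $e_0<e_1<\cdots$ and a set of \emph{arcs}. An \emph{$i$-arc} is a tuple $(p,q,i,n,\bowtie)$, where $p<q$ are events, $i\in V$, $n\ge1$ is an integer called its \emph{constant}, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The arc \emph{spans} the events of $[p,q]$. It is a \emph{unit} arc if $n=1$ and $\bowtie$ is equality. To \emph{realize} a chart in a flow is to place its events on the line, in increasing order, so that $g_i^n(p)\bowtie q$ for every arc. A finite chart is \emph{$E$-realizable} if it can be realized in an $E$-flow on $\R$.

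If no event is spanned by more than $K$ arcs, the arcs can be distributed greedily over $K$ \emph{tracks}, so that arcs on one track have disjoint spans. If the constants are at most $A$, the chart is then described by a word over a finite alphabet, called a \emph{code}. It has one letter for each event. The letter says on which tracks an arc ends, and on which tracks an arc begins, with which $i,n,\bowtie$.

Our automata are finite and nondeterministic, with silent moves. A family of automata indexed by $K,A$ is \emph{succinct} if states and letters are bit strings, and the initial states, final states and transitions are given by Boolean circuits computable in time polynomial in $K+A$.

\begin{theorem}\label{regular}
The codes of the $E$-realizable finite charts with $K$ tracks and constants at most $A$ are recognized by an automaton computable from $E,K,A$. For fixed $E$, these automata are succinct.
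\end{theorem}

\begin{proof}
We use induction on the number of edges.

Suppose that there are none. A chart is then realizable if and only if, for each $i$ separately, its $i$-arcs are realizable with $g_i(x)=x+1$. For we can place the events anywhere, and interpolate a clock for $g_i$ through the values given by the $i$-th realization. For one $i$, the condition defines the untimed language of a timed automaton with one variable for each track and one more to force positive delays. The region automaton of \cite{ad} recognizes this language and is succinct. We take the product over $i\in V$.

Now let $j$ be a leaf with neighbour $i$, and let $E'$ be $E$ without the laws of that edge. Take $\Lambda,C,B$ from Section~\ref{sec:local}, with $g_i$ in the role of $f$ and $g_j$ in that of $g$. A \emph{certificate} for a chart $Q$ is a chart obtained from $Q$ by adding events and arcs as follows. The events mentioned may be old or new.
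\begin{enumerate}
\item There are events $t_0<\dots<t_N$, called ticks, with all events of $Q$ in $[t_0,t_N]$. Consecutive ticks are joined by unit $j$-arcs. Let $S$ consist of the ticks and the ends of those $j$-arcs of $Q$ that span a tick.
\item Each $s\in S$ is the middle point $s_0$ of a chain $s_{-B-C}<\dots<s_{B+C}$ whose consecutive points are joined by unit $j$-arcs.
\item For each such chain, each $|k|\le B$ and each $(m,n)\in\Lambda$, there is an arc $(s_k,s_{k+n},i,m,\ge)$ if $n>0$, and an arc $(s_{k+n},s_k,i,-m,\le)$ if $m,n<0$.
\item No event lies between the ends of more than $R=(2K+1)(2B+2C+1)$ of these chains, ends included.
\end{enumerate}
The arcs in item 3 express (\ref{hyp}). In the remaining case $n<0\le m$, that inequality is trivial.

We claim that $Q$ is $E$-realizable if and only if it has an $E'$-realizable certificate.

Given a realization in an $E$-flow, use the actual orbits of $g_j$ in items 1 and 2. The arcs of item 3 are then satisfied. A point of $S$ in $]t_k,t_{k+1}[$ is the right end of an arc spanning $t_k$ or the left end of an arc spanning $t_{k+1}$. So each cell has at most $2K+1$ points of $S$, and item 4 follows.

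Conversely, let a certificate be realized in an $E'$-flow, with $g_i(x)=x+1$. Replace $g_j$ by the step $g'$ of Lemma~\ref{local}. As no law of $E'$ mentions $j$, we obtain an $E$-flow. A $j$-arc of $Q$ that spans a tick has both ends in $S$, so it is still satisfied. For any other $j$-arc of $Q$ we have $t_k<p<q<t_{k+1}$ for some $k<N$. Since $g'(t_k)=g_j(t_k)=t_{k+1}$, both $g_j^n(p)$ and $g'^n(p)$ exceed $q$, and this arc is still satisfied too. The claim is proved.

The automaton for $E$ guesses a code of a certificate, one letter at a time, and runs the automaton for $E'$ on it. It moves silently at the new events. The guessed code has the $K$ old tracks, two tracks for the ticks, and $R$ slots, each with a track for every arc that items 2 and 3 attach to one chain. To check items 1--4, the automaton stores:
\begin{itemize}
\item[--] the guessed letter, the open tracks, and whether $t_0$ and $t_N$ have been passed;
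\item[--] for each slot, the number of points of its current chain read so far;
\item[--] for each old track, a guess whether its current arc spans a tick, and whether such a tick has been seen.
\end{itemize}
For fixed $E$, the amount of this information, the new number of tracks and the new constants are polynomial in $K+A$, and the number of induction steps is fixed. So succinctness is preserved.
\end{proof}

The half-line gives the same finite charts as the line.

\begin{lemma}\label{half}
A finite chart is $E$-realizable if and only if it can be realized in an $E$-flow on $\R^+$.
\end{lemma}

\begin{proof}
A flow on $\R$ can be restricted to $[e_0,\infty[$. Conversely, take a realization on $\R^+$, with clocks $h_i$. Choose a root in each tree. Let $j$ be a child of $i$, let $\Lambda$ be the set of pairs for this edge, and let $h=h_j\circ h_i^{-1}$. Then $h(x)+n\le h(x+m)$ whenever $(m,n)\in\Lambda^*$ and $x,x+m\ge0$. To see this, write $(m,n)$ as a sum of pairs that come directly from laws, and apply the positive pairs first.

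It follows that the points $(x_e,y_e)=(h_i(e),h_j(e))$, for $e$ an event, satisfy (\ref{pair}). Use $x=x_s$ if $m\ge0$, and $x=x_{s'}-m$ if $m<0$. Let $h_{ij}$ be the clock given by Lemma~\ref{interp}. Extend the clock of each root to an increasing bijection $h'$ of $\R$, and put $h'_j=h_{ij}\circ h'_i$ down the trees. These clocks define an $E$-flow on $\R$, and they agree with the old clocks on the events.
\end{proof}

Theorem~\ref{regular} applies directly to timed automata with local times, in the sense of \cite{abgmn}. Attach each variable of a timed automaton to a grain $i$, and let it measure the increase of a clock for $g_i$ since its last reset. Guards are conjunctions of comparisons of one variable with an integer, and transitions occur at increasing positive times.

\begin{corollary}
Let the graph of $E$ be a forest with all edges relaxed. The untimed finite words that such an automaton accepts in some $E$-flow on $\R^+$ form an effectively regular language. In particular, reachability is decidable.
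\end{corollary}

\begin{proof}
A sequence of transitions determines a chart, with an event for the start and for each transition. Each comparison with a positive integer gives an arc from the last reset to the test. Comparisons with $0$ are decided in advance. Between two resets of a variable, it suffices to keep the first and the last test of each comparison, because a comparison defines an interval. So boundedly many tracks suffice, and a nondeterministic finite transducer produces a code from the sequence. Apply Theorem~\ref{regular} and Lemma~\ref{half}.
\end{proof}

\subsection{Infinite charts}

\begin{lemma}\label{compact}
Let $Q$ be an infinite chart all of whose finite subcharts are $E$-realizable. Suppose that, for every $i\in V$, it contains an infinite chain of unit $i$-arcs starting at $e_0$. Let $X$ be a set of events that contains $e_0$, and contains both ends or neither end of each arc. Then there is an $E$-flow on $\Q^+$ whose continuous extension to $\R^+$ is an $E$-flow realizing $Q$. In this realization $e_0=0$, the events are unbounded, and exactly those in $X$ are rational.
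\end{lemma}

\begin{proof}
Consider the first-order theory of a dense linear order with automorphisms $g_i$ that satisfy $x<g_i(x)$ and the laws of $E$, and with constants that realize $Q$. It is finitely satisfiable, so it has a countable model. Keep the points $x$ with $e_0\le x<e_k$ for some $k$. By the assumption on chains, each sequence $(g_i^n(e_0))_{n\in\omega}$ is cofinal in this set. By Cantor's theorem we obtain an $E$-flow on $\Q^+$ realizing $Q$, with $e_0=0$ and unbounded events.

Order $P=\{(x,u)\in\Q^+\times\Q:x>0\text{ or }u\ge0\}$ lexicographically, and let $g_i$ act on the first coordinate. The laws still hold. Place an event $e$ at $(e,0)$ if $e\in X$, and at $(e,1/3)$ otherwise. All the arcs remain satisfied. The points with a dyadic second coordinate form a dense subset of $P$, closed under the $g_i$ and their partial inverses, and isomorphic to $\Q^+$. Identify this subset with $\Q^+$. The other points of $P$ become irrational numbers. The continuous extensions of the steps agree with the given maps on $P$, and obey the laws by continuity.
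\end{proof}

\section{Decidability}\label{sec:dec}

We use two known results on the temporal logic of strict \emph{until} and \emph{since} over $(\R,<)$, with arbitrary valuations. Every first-order formula in one free variable, over the order and monadic predicates, is equivalent to a formula of this logic (Kamp \cite{kamp}). Its satisfiability problem is in \textsc{Pspace} (Reynolds \cite{rey}).

\subsection{A normal form}

We recall a standard reduction to unit intervals (cf.\ \cite{hr}). If $J$ has endpoints $0$ and $1$, then
\[
\Diamond^i_{m+1+J}\,\alpha\ \equiv\ \Diamond^i_J\,\Box^i_{1-J}\,\Diamond^i_{m+J}\,\alpha .
\]
To check this, take $g_i(x)=x+1$. If $y$ witnesses the left side at $x$, then $y-m-1$ witnesses the right side. If $u$ witnesses the right side at $x$, then $x+1\in u+1-J$, which gives the left side.

A bounded interval of our syntax is a finite union of intervals $m+J$. For unbounded $I$ we have $\Diamond^i_I\alpha\equiv\Diamond^i_{m+J}(\alpha\lor\top\U\alpha)$ with suitable $m$ and $J$. If $0\in J$, we can remove $0$ from $J$ by adding a disjunct $\alpha$.

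Let a formula $\varphi$ be given, with constants in unary. Naming subformulas by new letters, we compute in polynomial time a letter $p_0$ and a list of \emph{definitions} of the forms
\[
q\leftrightarrow\neg p,\qquad q\leftrightarrow p\land p',\qquad q\leftrightarrow p\U p',\qquad q\leftrightarrow\Diamond^i_Jp\quad\bigl(J=\,]0,1[\ \text{ or }\ J=\,]0,1]\bigr).
\]
The formula $\varphi$ is satisfiable in a flow if and only if, in some model on that flow, $p_0$ holds at $0$ and the definitions hold everywhere.

Consider a definition of the last form, which we call \emph{metric}. We work in $\R^+$, extending the flow continuously if $\T=\Q$. Let $t_k=g_i^k(0)$. For $k\ge1$, let $y_k$ be the infimum of the points of $[t_k,t_{k+1}[$ that satisfy $p$, or $t_k$ if there are none. Let $x_k=g_i^{-1}(y_k)$, a point of $[t_{k-1},t_k[$. Then $\Diamond^i_Jp$ holds at a point $x\in\T\cap[t_{k-1},t_k[$ if and only if
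\begin{itemize}
\item[$(\dagger)$] $p$ holds somewhere in $]x,t_k[$; or $p$ holds somewhere in $[t_k,t_{k+1}[$ and $x_k<x$; or $1\in J$, $x_k=x$ and $p$ holds at $y_k$.
\end{itemize}
This condition mentions the step only through the points $t_k$ and $x_k$.

\subsection{The reduction}

Let $\T=\R$ first. We describe a formula $\Phi$ in \emph{until} and \emph{since}, with additional letters, that says the following.
\begin{enumerate}
\item One point, which we call $0$, is marked. For each grain $i$, an unbounded sequence $0=t^i_0<t^i_1<\cdots$ is marked, and a letter records the parity of $k$ on $[t^i_k,t^i_{k+1}[$. For each metric definition with grain $i$, two letters mark points $x_k\in[t^i_{k-1},t^i_k[$ and $y_k\in[t^i_k,t^i_{k+1}[$, one for each $k\ge1$.
\item The letter $p_0$ holds at $0$, and the nonmetric definitions hold from $0$ on. For each metric definition, $y_k$ is the point specified above, and $q$ holds at $x\ge0$ exactly when $(\dagger)$ does.
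\end{enumerate}
These are first-order conditions, because a subset of $\R$ is finite in each bounded interval if and only if it has no accumulation point. They are polynomially many instances of a fixed finite list of sentences. By Kamp's theorem, they are expressed by a formula of polynomial size.

The marked points are the events of an infinite chart $Q$. Its arcs are the unit $i$-arcs from $t^i_k$ to $t^i_{k+1}$, and from $x_k$ to $y_k$ for each metric definition with grain $i$. We give each of these families of arcs two tracks, according to the parity of $k$. The letter of the code at an event is then a Boolean function of the letters in item 1.

Let $\mathcal A$ be the automaton of Theorem~\ref{regular} for this number of tracks and $A=1$. Let $\mathcal A'$ simulate $\mathcal A$, with an extra check after each letter: it saves the state, silently simulates $\mathcal A$ on a guessed word until a final state is reached, and restores the saved state. The automaton $\mathcal A'$ is succinct. By K\"onig's lemma, it has a run that reads the whole code of $Q$ if and only if every prefix of that code extends to a word accepted by $\mathcal A$. This holds if and only if every finite subchart of $Q$ is $E$-realizable. Indeed, every finite subchart is completed within some prefix, and every prefix extends to a code of a finite subchart by finishing the arcs already begun. The last part of $\Phi$ says:
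\begin{enumerate}
\item[3.] A set of positions is marked that has a least element, has no accumulation point, and contains all events. It is labelled by the states of a run of $\mathcal A'$ that reads the code of $Q$ at the events and moves silently at the other positions.
\end{enumerate}
Positions before $0$ are allowed. If $\pi$ marks the positions, the value of a bit $b$ at the next position is given by $\neg\pi\U(\pi\land b)$. With a new letter for each gate of the circuits, item 3 has polynomial size.

\begin{theorem}\label{upper}
Let the graph of $E$ be a forest with all edges relaxed. Then $E$-satisfiability over $\T^+$ is \textsc{Pspace}-complete for unary constants and \textsc{Expspace}-complete for binary constants.
\end{theorem}

\begin{proof}
Let $\T=\R$. A model of $\varphi$ provides the data for items 1 and 2, and its flow realizes $Q$. By Lemma~\ref{half}, the run required in item 3 exists. So $\Phi$ is satisfiable.

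Conversely, take a model of $\Phi$. By item 3 and Lemma~\ref{compact}, some $E$-flow on $\R^+$ realizes $Q$. In this realization, as in the model, the events form an unbounded increasing sequence starting at $0$. After conjugating the flow, we may assume that each event is realized at its position in the model. Then $t^i_k=g_i^k(0)$ and $g_i(x_k)=y_k$. By item 2 and $(\dagger)$, all the definitions hold, and $\varphi$ is $E$-satisfiable.

Let $\T=\Q$. We add a letter $D$ to $\Phi$. We require that $D$ be dense, that it contain the $t^i_k$, and that $x_k\in D$ if and only if $y_k\in D$. The letters of the definitions must be false outside $D$. In item 2, the nonmetric definitions are now evaluated in the order $D$, and $(\dagger)$ is required for $x\in D$ only. A model of $\varphi$ on $\Q^+$ gives a model of the new formula, with $D=\Q$.

Conversely, take a model of the new formula. Apply Lemma~\ref{compact}, with $X$ the set of events in $D$. Take also a countable elementary substructure of the model that contains all events, and let $D_0$ be the set of its nonnegative points in $D$. Item 2 still holds in the order formed by $D_0$ and the events. Between consecutive events, $D_0$ is countable and dense and has no endpoints. Hence this order is isomorphic to the union of $\Q^+$ and the realized events, by an isomorphism that matches the events and maps $D_0$ onto $\Q^+$. Transport the letters along it. Since $\Q$ is dense in $\R$, each $y_k$ is still the required infimum. As before, all the definitions hold.

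The upper bounds now follow from Reynolds's theorem, after rewriting binary constants in unary.

For the lower bounds one grain suffices. The formula
\[
r\land\Box_{[0,\infty[}\bigl(r\to\Box_{]0,1[}\neg r\land\Diamond_{]0,1]}r\bigr)
\]
makes $r$ hold exactly at the points $g^k(0)$. We interpret discrete linear temporal logic on these points, relativizing \emph{until} to $r$ and reading ``$\alpha$ holds $n$ steps later'' as $\Box_{[n,n+1[}(r\to\alpha)$. That logic is \textsc{Pspace}-hard \cite{sc}, and \textsc{Expspace}-hard when $n$ may be written in binary \cite{ah}.
\end{proof}

\section{Exact conversions and the classification}\label{sec:und}

Let $E$ be a consistent system in reduced form, whose graph is a forest with an exact edge. We write $f$ and $g$ for the two steps of that edge, and also for their grains. By Lemma~\ref{exact}, every $E$-flow satisfies $f^a=g^b$, where $a,b\ge2$. Put $T=f^a=g^b$ and $P=T^6$. Then $f,g\le T$, and $T$ commutes with both. So any failure of $f$ and $g$ to commute is copied exactly from one period to the next. We use it to store counters.

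\subsection{The encoding}

A nondeterministic two-counter machine has finitely many transitions $\tau$. Each has a source state, a target state and, for each counter, a test (zero or positive) and an operation ($+1$, $0$ or $-1$). The operation $-1$ requires the positive test. Call a computation \emph{recurrent} if it starts in the initial state with empty counters and visits that state infinitely often. The existence of a recurrent computation is a $\Sigma^1_1$-hard problem \cite{ah}.

Let $\nx_f\alpha$ abbreviate $\Box^f_{]0,1[}\neg\alpha\land\Diamond^f_{]0,1]}\alpha$, and define $\nx_g$ likewise. For compositions let $\nx_{uv}\alpha=\nx_v\nx_u\alpha$ and $\nx_{\rm id}\alpha=\alpha$, reading $P$ as $f^{6a}$. In every model,
\[
x\models\nx_w\alpha\quad\text{implies}\quad w(x)\models\alpha .
\]
Call a set \emph{sparse} if $T(x)\le x'$ for any two of its points $x<x'$. Preimages of sparse sets under $f$ and $g$ are sparse. By induction on $w$, the converse implication holds when $\alpha$ defines a sparse set.

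We use letters $r_\tau$, $c_1,c_2$, $d_1,d_2$, $e$, $e'$. Let $r$ be the disjunction of all the $r_\tau$, and $r_{\rm in}$ the disjunction of those whose source is the initial state. With the operations $+1$, $-1$, $0$ we associate the pairs
\[
(u,v)=(fg,gf),\qquad(gf,fg),\qquad({\rm id},{\rm id}),
\]
respectively. Let $\chi$ be the conjunction of the following, where ``always'' means $\Box^f_{[0,\infty[}$ and $\nu$ ranges over $\{1,2\}$.
\begin{enumerate}
\item $r_{\rm in}\land c_1\land c_2\land\nx_{fg}e\land\nx_{gf}(e'\land\neg e)$, and always $\Diamond^f_{]0,\infty[}r_{\rm in}$.
\item Always: at most one $r_\tau$ holds, and
\[
r\to\Box^f_{]0,6a[}\neg r,\qquad c_\nu\to\Box^f_{]0,1[}\neg c_\nu,\qquad d_\nu\to\Box^f_{]0,3a[}\neg d_\nu .
\]
\item Always $r_\tau\to\nx_P\bigvee_{\tau'}r_{\tau'}$, where $\tau'$ ranges over the transitions whose source is the target of $\tau$.
\item Always: $r_\tau$ implies $c_\nu$ or $\neg c_\nu$, according as $\tau$ tests counter $\nu$ for zero or for positive, and $r_\tau$ implies
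\[
\Diamond^f_{[0,1[}c_\nu\ \land\ \Box^f_{[0,1[}(c_\nu\to\nx_{Pv}d_\nu)\ \land\ \nx_P\bigl(r\land\Box^f_{[0,1[}(c_\nu\to\nx_ud_\nu)\bigr),
\]
where $(u,v)$ is associated with the operation of $\tau$ on counter $\nu$.
\end{enumerate}

\begin{lemma}\label{sound}
If $\chi$ holds at $0$ in a model with $f^a=g^b$, then the machine has a recurrent computation.
\end{lemma}

\begin{proof}
By items 1--3, $r$ holds exactly at the points $z_k=P^k(0)$. These points carry a path of transitions $\tau_0,\tau_1,\dots$ that starts in the initial state and visits it infinitely often. It remains to show that the tests along this path succeed.

Fix $\nu$. By items 2 and 4, the interval $[z_k,f(z_k)[$ contains exactly one point $x_k$ that satisfies $c_\nu$. Let $(u,v)$ be associated with the operation of $\tau_k$ on counter $\nu$. Both $u(x_{k+1})$ and $Pv(x_k)$ satisfy $d_\nu$ and lie in $[z_{k+1},T^3(z_{k+1})[$. By item 2 they coincide, so
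\begin{equation}\label{update}
u(x_{k+1})=v(P(x_k)).
\end{equation}
Define a partial map $\gamma$ by letting $\gamma(x)=x'$ when $fg(x')=gf(x)$. It is increasing, and $\gamma(P(x))=P(\gamma(x))$ whenever $\gamma(x)$ is defined. By item 1, $fg(0)\ne gf(0)$. Hence $fg(z_k)\ne gf(z_k)$, and $\gamma$ does not fix $z_k$. The iterates of $z_k$ under $\gamma$, as far as they are defined, are therefore distinct.

We show by induction that the first $k$ transitions form a computation and that $x_k=\gamma^{n_k}(z_k)$, where $n_k$ is the value of the counter after them. For $k=0$ this follows from item 1. If it holds for $k$, then $c_\nu$ is true at $z_k$ exactly when $n_k=0$, so the test of $\tau_k$ succeeds by item 4. Also $P(x_k)=\gamma^{n_k}(z_{k+1})$. According to the operation, (\ref{update}) says that $x_{k+1}=\gamma(P(x_k))$, that $\gamma(x_{k+1})=P(x_k)$, or that $x_{k+1}=P(x_k)$. In each case $x_{k+1}=\gamma^{n_{k+1}}(z_{k+1})$.
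\end{proof}

\begin{lemma}\label{complete}
If the machine has a recurrent computation, then $\chi$ is $E$-satisfiable over $\T^+$.
\end{lemma}

\begin{proof}
Since the graph is a forest, we can choose positive rationals $\ell_i$, edge by edge, so that the translations by $\ell_i$ obey $E$, with $\ell_f=b$ and $\ell_g=a$. Let $\psi$ be a piecewise linear increasing bijection of $\R$, with rational slopes and breakpoints, that commutes with translation by $ab$. Choose it so that $x<\psi(x)\le x+\varepsilon$ on $]0,1[$ and $\psi(x)=x$ on $[1,ab]$.

Remove the edge between $f$ and $g$ from the graph. For the grains $i$ in the component of $g$ let $g_i(x)=\psi(\psi^{-1}(x)+\ell_i)$, and for the others let $g_i(x)=x+\ell_i$. The laws on all the other edges hold. We have $f^a(x)=g^b(x)=x+ab$, so the critical laws of the removed edge hold. The translations satisfy its remaining laws strictly, and $|g^n(x)-x-na|\le2\varepsilon$ for all $n$. So these laws also hold when $\varepsilon$ is small.

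Let $x\in\,]0,1[$. As $a,b\ge2$, the map $\psi$ is the identity on $[a,a+1]$ and on $[b,b+1]$. Hence
\[
fg(x)=\psi^{-1}(x)+a+b,\qquad gf(x)=\psi(x+a+b)\in[x+a+b,\ a+b+1[.
\]
It follows that $\gamma(x)=\psi(gf(x)-a-b)$, so that $x<\gamma(x)<1$.

Restrict the flow to $\T\cap[\frac12,\infty[$, with $\frac12$ as the origin. Given the computation $\tau_0,\tau_1,\dots$, put $r_{\tau_k}$ at $z_k=\frac12+6abk$. For counter $\nu$, with values $n_k$, put $c_\nu$ at the points $x_k=\gamma^{n_k}(\frac12)+6abk$, and $d_\nu$ at the points given by the two equal sides of (\ref{update}). Put $e$ at $fg(\frac12)$ and $e'$ at $gf(\frac12)$. The letters are false elsewhere.

We have $z_k\le x_k<z_k+\frac12$. Consecutive points that satisfy $d_\nu$ are more than $6ab-(a+b+1)\ge3ab$ apart. Thus item 2 holds, and every formula to which some $\nx_w$ is applied defines a sparse set. So $\nx_w\alpha$ means here that $\alpha$ holds at $w(x)$, and items 1, 3 and 4 follow from the construction.
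\end{proof}

\subsection{The classification}

Combining the contraction of Section~\ref{sec:laws} with Theorem~\ref{upper} and Lemmas~\ref{sound} and~\ref{complete}, we obtain our main result.

\begin{theorem}\label{main}
Let $E$ be a consistent system whose graph is a forest, let $E^*$ be a reduced form of $E$, and let $\T$ be $\Q$ or $\R$. Exactly one of the following holds.
\begin{enumerate}
\item[\rm(1)] Every edge of $E^*$ is relaxed. In this case $E$-satisfiability over $\T^+$ is \textsc{Pspace}-complete for unary constants and \textsc{Expspace}-complete for binary constants.
\item[\rm(2)] Some edge of $E^*$ is exact. In this case $E$-satisfiability over $\T^+$ is $\Sigma^1_1$-hard, already for formulas that use two grains and do not use $\U$.
\end{enumerate}
The case can be computed from $E$, and in case {\rm(1)} so can the decision procedure.
\end{theorem}

Forests are exactly the graphs on which it is enough to relax each edge.

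\begin{corollary}\label{graphs}
A finite graph $G$ is a forest if and only if $E$-satisfiability over $\T^+$ is decidable for every system $E$ with graph $G$ and all edges relaxed.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{upper}. If $G$ has a cycle, orient the edges so that this cycle is directed, and put the single law $g_i^2\le g_j^2$ on each edge from $i$ to $j$. Every edge is relaxed. Two grains $f,g$ on the cycle satisfy $f^2=g^2$ in every $E$-flow, so Lemma~\ref{sound} applies. For the converse, take $f$ and $g$ from the proof of Lemma~\ref{complete} with $a=b=2$, and give every other grain the step $f$. This is an $E$-flow in which $\chi$ is satisfiable whenever the machine has a recurrent computation.
\end{proof}

\section{Final remarks}

In case (2) of Theorem~\ref{main} no recursively enumerable calculus is sound and complete, so an infinitary device such as the rule for countable disjunction in \cite{bm} cannot be avoided. In case (1) there is no such obstacle, but we have not developed a calculus. The certificates of Theorem~\ref{regular} suggest that the laws need only be instantiated along short orbit segments.

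The systems of Corollary~\ref{graphs} hide an exact conversion in a cycle. We leave open the case of a graph with cycles whose laws are all satisfied \emph{strictly} by one family of translations. Our proof does not cover it, because Lemma~\ref{local} repairs a step with respect to a single neighbour.

Finally, the degree of the polynomial in Theorem~\ref{regular} depends on $E$. We have not determined the complexity of satisfiability when the system of laws is part of the input.

\begin{thebibliography}{99}

\bibitem{abgmn} S. Akshay, B. Bollig, P. Gastin, M. Mukund and K. Narayan Kumar, Distributed timed automata with independently evolving clocks, \emph{Fundamenta Informaticae} 130 (2014).

\bibitem{ad} R. Alur and D. L. Dill, A theory of timed automata, \emph{Theoretical Computer Science} 126 (1994).

\bibitem{afh} R. Alur, T. Feder and T. A. Henzinger, The benefits of relaxing punctuality, \emph{Journal of the ACM} 43 (1996).

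\bibitem{ah} R. Alur and T. A. Henzinger, A really temporal logic, \emph{Journal of the ACM} 41 (1994).

\bibitem{bm} S. Baratella and A. Masini, A two-dimensional metric temporal logic, arXiv:1903.05894 (2019).

\bibitem{bwj} C. Bettini, X. S. Wang and S. Jajodia, A general framework for time granularity and its application to temporal reasoning, \emph{Annals of Mathematics and Artificial Intelligence} 22 (1998).

\bibitem{fg} M. Finger and D. M. Gabbay, Combining temporal logic systems, \emph{Notre Dame Journal of Formal Logic} 37 (1996).

\bibitem{fm} M. Franceschet and A. Montanari, Temporalized logics and automata for time granularity, \emph{Theory and Practice of Logic Programming} 4 (2004).

\bibitem{hkpv} T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya, What's decidable about hybrid automata?, \emph{Journal of Computer and System Sciences} 57 (1998).

\bibitem{hr} Y. Hirshfeld and A. Rabinovich, Timer formulas and decidable metric temporal logic, \emph{Information and Computation} 198 (2005).

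\bibitem{kamp} H. Kamp, \emph{Tense Logic and the Theory of Linear Order}, PhD thesis, University of California, Los Angeles, 1968.

\bibitem{mcs} E. J. McShane, Extension of range of functions, \emph{Bulletin of the American Mathematical Society} 40 (1934).

\bibitem{mon} A. Montanari, \emph{Metric and Layered Temporal Logic for Time Granularity}, ILLC Dissertation Series 1996-02, University of Amsterdam, 1996.

\bibitem{ols} J. Ortiz, A. Legay and P.-Y. Schobbens, Distributed event clock automata, in \emph{Implementation and Application of Automata (CIAA 2011)}, Springer, 2011.

\bibitem{rab} A. Rabinovich, Temporal logics with incommensurable distances are undecidable, \emph{Information and Computation} 205 (2007).

\bibitem{rey} M. Reynolds, The complexity of temporal logic over the reals, \emph{Annals of Pure and Applied Logic} 161 (2010).

\bibitem{sc} A. P. Sistla and E. M. Clarke, The complexity of propositional linear temporal logics, \emph{Journal of the ACM} 32 (1985).

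\end{thebibliography}

\end{document}
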